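\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\med}{med}
\newcommand{\edp}{\textsc{ExactDollarPartition}\xspace}
\newcommand{\tdp}{\textsc{TwoSidedDollarPartition}\xspace}
\newcommand{\nw}{\textsc{NestedWindows}\xspace}

\title{Strategyproof Peer Selection and Monotone Apportionment\\ without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partition-based peer selection, agents are divided into $\ell$ clusters, and the reviews decide what share of the $k$ winners each cluster deserves. Aziz, Lev, Mattei, Rosenschein and Walsh round these shares by a lottery. Their mechanism is strategyproof, monotone and committee monotone in terms of selection probabilities. We ask how much of this can be guaranteed of the winners themselves.

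We make three contributions. First, for a fixed partition into clusters of size at least $k$, we give a deterministic mechanism that selects exactly $k$ agents, has all three properties, and keeps every cluster within $2\log_2(k+1)$ seats of its quota. Second, for clusters of nearly equal size, we give a deterministic, strategyproof and committee monotone mechanism with error $O(\log^2\ell)$ for all $k$; we do not claim that it is monotone. Third, for the classical apportionment problem, where strategyproofness is not required, we give a deterministic rule for any number of parties that always rounds quotas up or down, avoids the Alabama paradox, and never takes a seat from a party when voters switch to it from other parties.
\end{abstract}

\section{Introduction}

After the census of 1880, it was noticed that Alabama would receive eight seats in a House of 299 members and only seven in a House of 300 \cite{BY82}. A funding body faces the same risk when its budget grows after the proposals have been reviewed, since a proposal that was funded should stay funded. Nor should a proposal drop out because a reviewer revises a score in its favor. If the applicants are also the reviewers, there is a third demand: nobody should be able to affect their own selection.

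Aziz et al.\ \cite{Aziz} address these three demands with \edp. Agents are divided into clusters and review only agents in other clusters. Each cluster is owed a number of winners proportional to the score that it receives, and a lottery turns these quotas into integers. The guarantees are statements about the probabilities in this lottery. They need not hold for the outcome: the lottery can draw a committee that is contained in no committee it could draw with one more seat (Example~\ref{ex:old}).

Two impossibility results motivate the lottery. Aziz et al.\ show that no deterministic rounding of the quotas is both strategyproof and exact. Balinski and Young \cite{BY82} show that no apportionment rule both stays within quota and is population monotone. However, the first result concerns rules that see only the quotas, and the second concerns a stronger monotonicity axiom than peer selection asks for. We show that both leave considerable room.

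\paragraph{Contributions}
Throughout, the partition is fixed and, as in \cite{Aziz}, every cluster has at least $k$ members.

First, we propose \tdp, which is deterministic, exact, strategyproof, monotone and committee monotone. Its allocation differs from each quota by less than $2\log_2(k+1)$, whatever the number of clusters (Theorem~\ref{th:main}). The logarithm is necessary for rules that, like ours, are monotone seat by seat (Theorem~\ref{th:lower}). For three equal clusters, no deterministic, strategyproof and committee monotone rule stays within quota (Theorem~\ref{th:three}).

Second, we remove the dependence on $k$. When cluster sizes differ by at most one, a deterministic, strategyproof and committee monotone rule achieves error $O(\log^2\ell)$ (Theorem~\ref{th:jury}). We do not claim monotonicity for this rule. With monotonicity, our best bound independent of $k$ is $2(\ell-1)$ (Theorem~\ref{th:rows}).

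Third, we give an apportionment rule, \nw, that satisfies the quota rule, committee monotonicity, and monotonicity under arbitrary transfers of votes to a party (Theorem~\ref{th:nw}). The rule is not strategyproof. We use it as a subroutine, but its main interest is for legislatures. Hamilton's method has the first and third properties, divisor methods have the last two, and the Quota method \cite{BY75} has the first two. We know of no earlier rule that has all three for any number of parties.

\section{Discussion and Related Work}

Impartial division was introduced by de Clippel, Moulin and Tideman \cite{CMT}, and impartial selection by Alon et al.\ \cite{AFPT} and Holzman and Moulin \cite{HM}. Several later mechanisms obtain their guarantees by sometimes selecting fewer than $k$ agents \cite{BFK,CGS,KLMP}. Our split of the reviews into those that go forward and those that go backward along a fixed order comes from the bidirectional permutation mechanism of Bjelde, Fischer and Klimm \cite{BFK}. An exact committee monotone mechanism produces a ranked list of winners. Cembrano, Fischer and Klimm \cite{CFK} construct deterministic impartial rankings, with monotonicity or unanimity as the goal rather than proportionality.

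Still \cite{Still} and Balinski and Young \cite{BY79} characterize the apportionment rules that satisfy quota and committee (house) monotonicity, and polyhedral descriptions appear in \cite{CCSTV,GPP}. These results describe the admissible seat sequences for one vector of shares. They do not say how to choose among the sequences consistently as the shares vary, which is our problem. Population monotonicity is incompatible with quota even without symmetry assumptions \cite{GPP,Var}. Among lotteries, G\"olz, Peters and Procaccia \cite{GPP} obtain quota and house monotonicity in every realization, and Sampford's method is monotone for coalitions in distribution \cite{AMS,CGSTV}.

We borrow several standard tools. Laying shares along a line and marking points on it is systematic rounding \cite{Grim}, and our points are van der Corput's \cite{vdC}. Treating a seat as a job with a time window is familiar from just-in-time scheduling \cite{SY}. The juries of Section~\ref{sec:compare} form a superimposed code \cite{KS}.

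\section{Setup and Survey of Existing Mechanisms}

There are $n$ agents in fixed clusters $C_1,\dots,C_\ell$. Each agent reviews some agents outside her cluster, giving nonnegative scores that are normalized to sum to $1$. Let $w_{ij}$ be the total score given by $C_i$ to $C_j$, divided by $n$. The \emph{review matrix} $w$ is nonnegative and has zero diagonal, and row $i$ has the fixed sum $\beta_i=|C_i|/n$. The \emph{Dollar share} of cluster $j$ is $x_j=\sum_i w_{ij}$, and its \emph{quota} is $kx_j$.

A \emph{cluster rule} assigns to every such matrix $w$ and every $k$ a vector $t(w,k)$ of nonnegative integers with sum $k$. Its \emph{error} is $\max_j|t_j-kx_j|$. For $k\le\min_j|C_j|$, the associated mechanism selects the $t_j$ agents of $C_j$ with the highest total scores, breaking ties by name. An \emph{apportionment rule} computes $t$ from $k$ and a share vector $x$ alone, where $x\ge0$ and $\sum_jx_j=1$. In that setting we call the clusters \emph{parties}.

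\subsection{Mechanisms}

\begin{description}
\item[\edp \cite{Aziz}:] Draw $t$ from a lottery in which $t_j\in\{\lfloor kx_j\rfloor,\lceil kx_j\rceil\}$ and $t_j$ has mean $kx_j$.
\item[Webster's method:] Give each successive seat to a party that maximizes $x_j/(t_j+\frac12)$.
\item[The Quota method \cite{BY75}:] Give seat number $h$ to a party that maximizes $x_j/(t_j+1)$ among those with $t_j<hx_j$.
\end{description}

\subsection{Properties of Mechanisms}

\begin{description}
\item[Strategyproofness:] $t_j$ does not depend on row $j$ of $w$.
\item[Monotonicity:] $t_j$ does not fall when $j$ is \emph{reinforced}. For a cluster rule, this means that an entry $w_{ij}$ rises and no other entry rises. For an apportionment rule, it means that $x_j$ rises and no other share rises. The other shares may fall in any proportions, so this covers voters who switch to $j$ as well as new voters for $j$.
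\item[Committee Monotonicity:] $t(w,k)\le t(w,k+1)$ in every coordinate. Such a rule hands out seats $1,2,\dots$ in sequence.
\item[Quota Rule:] $t_j\in\{\lfloor kx_j\rfloor,\lceil kx_j\rceil\}$ for all $j$.
\end{description}

The first three properties give the axioms of \cite{Aziz} for the selected set itself.

\begin{lemma}\label{lem:agents}
Under a strategyproof cluster rule, the members of a cluster cannot change which of them are selected, even jointly. Under a monotone rule, a selected agent stays selected when a reviewer raises her normalized score and raises no other. Under a committee monotone rule, a selected agent stays selected when $k$ grows.
\end{lemma}
\begin{proof}
An agent of $C_j$ is selected exactly when her rank in $C_j$ is at most $t_j$. Reports from $C_j$ affect neither these ranks nor any row other than $j$. Raising only her score does not worsen her rank, and it either reinforces $j$ or leaves $w$ unchanged. Ranks do not depend on $k$.
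\end{proof}

\begin{example}\label{ex:old}
Take $x=(1,1,2,2)/6$, an instance from \cite{GPP}. For $k=2$, the lottery of \edp returns $(1,1,0,0)$ with probability $1/3$. For $k=3$, the last two clusters must receive one seat each, so one of the two earlier winners is removed.

The Quota method avoids this problem but is not monotone. With votes $(34,30,12,12,12)$ and $k=4$, it returns $(2,2,0,0,0)$. If one voter switches from the first party to the second, it returns $(2,1,1,0,0)$.
\end{example}

\section{\tdp}

The mechanism, given in Algorithm~\ref{alg:tdp}, represents each Dollar share by two intervals in $[0,1)$. The score that a cluster receives from lower-numbered clusters is laid out from the left end, and the score from higher-numbered clusters is laid out from the right end. A cluster's report then moves only boundaries that lie between its own two intervals.

Seats are represented by fixed points. Let $z_1,z_2,\ldots=0,\frac12,\frac14,\frac34,\frac18,\ldots$ be the van der Corput sequence: if $h-1=\sum_e a_e2^e$ in binary, then $z_h=\sum_e a_e2^{-e-1}$.

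\begin{algorithm}[ht]
\caption{\tdp}\label{alg:tdp}
\begin{algorithmic}[1]
\REQUIRE A review matrix $w$ and a number of seats $k$.
\STATE For each $j$, let $f_j\gets\sum_{i<j}w_{ij}$ and $b_j\gets\sum_{i>j}w_{ij}$.
\STATE Cut $[0,1)$ into consecutive half-open intervals of lengths $f_1,\dots,f_\ell,b_1,\dots,b_\ell$.
\STATE Let $I_j$ be the union of the intervals for $f_j$ and $b_j$.
\STATE Let $t_j$ be the number of $h\le k$ with $z_h\in I_j$.
\RETURN the $t_j$ highest-scoring agents of each cluster $C_j$.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let the rows of $30w$ be $(0,7,3)$, $(4,0,6)$ and $(8,2,0)$. In units of $1/30$,
\[
I_1=[16,28),\qquad I_2=[0,7)\cup[28,30),\qquad I_3=[7,16).
\]
The first five points are $0$, $15$, $7.5$, $22.5$ and $3.75$, so the seats go to clusters $2,3,3,1,2$. Cluster 2 can move only the boundary at $16$, which separates the other two clusters.
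\end{example}

\begin{theorem}\label{th:main}
\tdp allocates exactly $k$ seats and is strategyproof, monotone and committee monotone. Its error is less than $2\log_2(k+1)$ for every $k\ge1$.
\end{theorem}

We first recall a standard fact.

\begin{lemma}\label{lem:vdc}
For $k\ge1$, the number of $z_1,\dots,z_k$ in a half-open interval $I\subseteq[0,1)$ differs from $k|I|$ by less than $\log_2(k+1)$.
\end{lemma}
\begin{proof}
Write $k$ as a sum of distinct powers of two in decreasing order, and cut the points into consecutive blocks of these sizes. There are at most $\log_2(k+1)$ blocks. A block of size $2^e$ is equally spaced modulo $1$, so $I$ contains $\lfloor2^e|I|\rfloor$ or $\lceil2^e|I|\rceil$ of its points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The sets $I_j$ partition $[0,1)$ and do not depend on $k$. This gives exactness and committee monotonicity. Since $f_j+b_j=x_j$, Lemma~\ref{lem:vdc} gives the error bound. The two intervals of cluster $j$ are
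\begin{equation}\label{eq:intervals}
\Big[\sum_{u<j}f_u,\ \sum_{u\le j}f_u\Big)
\qquad\text{and}\qquad
\Big[1-\sum_{u\ge j}b_u,\ 1-\sum_{u>j}b_u\Big).
\end{equation}
The first depends only on rows $i<j$ and the second only on rows $i>j$. Hence the rule is strategyproof.

Now let row $i<j$ reinforce $j$, raising $w_{ij}$ by $\varepsilon$. The second interval is unchanged. The left endpoint of the first does not involve $w_{ij}$, so it does not rise. The right endpoint gains $\varepsilon$ from $w_{ij}$ and loses at most $\varepsilon$ from the rest of row $i$, so it does not fall. The case $i>j$ is the mirror image. In both cases the new $I_j$ contains the old one.
\end{proof}

\begin{remark}
Adding a constant $U$ modulo $1$ to all the points preserves Theorem~\ref{th:main}, with the same proof. If $U$ is uniform on $[0,1)$, every cluster also receives exactly its quota in expectation.
\end{remark}

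The proof shows that the rule is \emph{seatwise monotone}: a reinforced cluster keeps each of the numbered seats that it held. Among such rules, its error has the optimal order.

\begin{theorem}\label{th:lower}
Let $\ell\ge3$. If a committee monotone and seatwise monotone cluster rule has error at most $D$ for all $w$ and all $k\le K$, then $D=\Omega(\log K)$.
\end{theorem}
\begin{proof}
Schmidt \cite{Sch} proved that there is a constant $c>0$ such that, for any $\xi_1,\dots,\xi_H\in[0,1]$, some $g\le H$ and $\alpha\in(0,1]$ satisfy $|\#\{u\le g:\xi_u<\alpha\}-g\alpha|\ge c\log H$.

Choose $j$ with $b=1-\beta_j\ge2/3$, and a matrix in which $x_j=0$. Let $w(\alpha)$ be obtained by moving a fraction $\alpha$ of every other row to $j$, so that $x_j=\alpha b$. The set of seats held by $j$ grows with $\alpha$. Let $h_1<\dots<h_H$ be the seats up to $K$ that it holds at $\alpha=1$. Then $H\ge2K/3-D$.

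Let $\xi_u$ be the infimum of the $\alpha$ at which $j$ holds $h_u$. The error bound for $k=h_g$ gives $|g-kb|\le D$. If $\alpha$ is none of the $\xi_u$, it also gives $|\#\{u\le g:\xi_u<\alpha\}-kb\alpha|\le D$. So Schmidt's quantity is at most $2D$ for these $\alpha$, and for the others by left continuity. Thus $D\ge K/3$ or $2D\ge c\log(K/3)$.
\end{proof}

\section{A Monotone Apportionment Rule}

We now insist on the quota rule. We first show that it cannot be added to the properties in Theorem~\ref{th:main}. We then show that it can take the place of strategyproofness.

\subsection{What Determinism Rules Out}

The impossibility in \cite{Aziz} concerns rules that see only the shares. The next one assumes committee monotonicity but lets the rule see the whole review matrix.

\begin{theorem}\label{th:three}
For three clusters of equal size, no deterministic cluster rule is strategyproof, committee monotone and within quota for all $k\le3$.
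\end{theorem}
\begin{proof}
Fix a seat, and let $e_j\in\{0,1\}$ indicate that it goes to $j$. Then $e_j$ does not depend on row $j$. Fixing row 1 in $e_1=1-e_2-e_3$ writes $e_1$ as a function of row 3 plus a function of row 2. If both were nonconstant, $e_1$ would take at least three values. So $e_1$, and likewise each $e_j$, depends on at most one row.

If row $i$ affects the seat, it affects both $e_j$ with $j\ne i$. These then depend on row $i$ alone, so $e_i$ is constant, and the constant is $0$. Thus each seat is either fixed or decided by a single cluster that never receives it.

For $k=3$, if each cluster gives everything to one other cluster, the quotas are integers and any one row can change them. So each cluster decides one of the first three seats. Rename the clusters so that cluster $h$ decides seat $h$.

Let clusters 1 and 2 give fractions $u$ and $v$ of their scores to cluster 3. For both $k=2$ and $k=3$, we have $t_3=g_1(u)+g_2(v)$ with the same $\{0,1\}$-valued functions, and the quota is $k(u+v)/3$. Taking $k=3$ gives $g_1(1)=g_2(1)=1$ and $g_1(\frac12)+g_2(\frac12)=1$. Taking $k=2$ with $(u,v)=(1,\frac12)$ and $(\frac12,1)$ gives $g_2(\frac12)=g_1(\frac12)=0$, a contradiction.
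\end{proof}

\subsection{The Rule \nw}

Party $i$'s \emph{claim} to an $r$-th seat is the pair $(i,r)$. The quota rule requires the claim to be met while the number of seats is roughly in the window $[(r-1)/x_i,\ r/x_i]$. The difficulty is that these windows have different lengths, so one may contain another.

Algorithm~\ref{alg:nw} builds a list of claims, inserting all first claims, then all second claims, and so on. In round $s$, each claim in the list has a \emph{key} $y$ and a current \emph{window} $[(s-1)y,\ sy]$. Windows of this common shape are ordered by their keys. Between rounds, each window is shrunk to the next shape around a point determined by its position in the list.

To define this point, let
\[
F_s(\lambda)=\sum_j\min\{s,\ \lambda x_j\}\qquad(\lambda\ge0).
\]
If $\ell^+$ parties have positive share, the list in round $s$ has $s\ell^+$ claims. The function $F_s$ is continuous and strictly increasing until it reaches $s\ell^+$. So for each position $h$ there is a unique $\tau_s(h)$ with $F_s(\tau_s(h))=h-\frac12$. We write $\gamma_s=\frac{2s-1}{2s+1}$, and $\med$ for the median of three numbers.

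\begin{algorithm}[ht]
\caption{\nw}\label{alg:nw}
\begin{algorithmic}[1]
\REQUIRE A share vector $x$ and a number of seats $k$.
\STATE Start with an empty list.
\FOR{$s=1,\dots,k$}
\STATE \emph{Insert.} For each $i$ with $x_i>0$, merge the claim $(i,s)$ with key $1/x_i$ into the list, in increasing order of keys. Among equal keys, old claims keep their order and come first, and new claims follow in order of party number.
\STATE \emph{Adjust.} For each position $h$, replace its key $y$ by
\[
y^+=\med\Big(\frac{\tau_s(h)}{s+1},\ \gamma_sy,\ \frac{\tau_s(h)}{s}\Big).
\]
\ENDFOR
\RETURN $t_i\gets$ the number of claims of party $i$ in the first $k$ positions.
\end{algorithmic}
\end{algorithm}

All three arguments of the median are positive and nondecreasing in $h$. The keys therefore remain positive and sorted.

\begin{example}
Let $x=(6,1,1,1,1)/10$ and $k=3$. Webster's method gives all three seats to party 1, whose quota is $1.8$. In round 1 of \nw, the keys are $(\frac53,10,10,10,10)$ and $\tau_1=(\frac12,\frac32,\frac{15}4,\frac{25}4,\frac{35}4)$. The adjusted keys are $(\frac12,\frac32,\frac{10}3,\frac{10}3,\frac{35}8)$. In round 2, the claim $(1,2)$ has key $\frac53$ and enters in third position, behind $(2,1)$. No later claim passes it, and the outcome is $(2,1,0,0,0)$.
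\end{example}

\begin{theorem}\label{th:nw}
For any number of parties, \nw satisfies the quota rule, committee monotonicity and monotonicity. A party with a strictly larger share than another receives at least as many seats. Once the shares are sorted, the rule can be computed with $O(k(k+\ell))$ arithmetic operations.
\end{theorem}

We prove the theorem through three lemmas. The rounds do not depend on $k$, so in the analysis we let them continue forever. The position, key and window of a claim \emph{in round $s$} are those just after the insertion step.

\begin{lemma}\label{lem:nest}
If a claim has position $h$ in round $s$, then $\tau_s(h)$ lies in its window. Its window in round $s+1$ is contained in its window in round $s$, and its key strictly decreases. In particular, if the claim is $(i,r)$, then
\begin{equation}\label{eq:window}
\frac{r-1}{x_i}\le\tau_s(h)\le\frac r{x_i}.
\end{equation}
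\end{lemma}
\begin{proof}
Let the key be $y$. The first statement is equivalent to
\begin{equation}\label{eq:goal}
F_s((s-1)y)\le h-\tfrac12\le F_s(sy).
\end{equation}
Let $y_1\le y_2\le\cdots$ be the keys of the old claims. The adjustment in round $s-1$ ensures $(s-1)y_g\le\tau_{s-1}(g)\le sy_g$, that is,
\begin{equation}\label{eq:old}
F_{s-1}((s-1)y_g)\le g-\tfrac12\le F_{s-1}(sy_g).
\end{equation}
For $s=1$ there are no old claims and $F_0=0$.

Suppose that the first $h$ positions hold $g$ old claims and $\nu=h-g$ new ones. Put $A=\#\{j:yx_j>1\}$ and $B=\#\{j:yx_j\ge1\}$. Since the list is sorted, $A\le\nu\le B$, and $A\le\nu-1$ if our claim is new. Party $j$'s contribution to $F_s(\lambda)-F_{s-1}(\lambda)$ lies in $[0,1]$. It is $0$ if $\lambda x_j\le s-1$ and $1$ if $\lambda x_j\ge s$. Hence
\[
F_s((s-1)y)\le F_{s-1}((s-1)y)+A,\qquad F_s(sy)\ge F_{s-1}(sy)+B.
\]

We have $F_{s-1}(sy)\ge g-\frac12$. This is trivial for $g=0$, and otherwise follows from $y\ge y_g$ and \eqref{eq:old}. Adding $B\ge\nu$ gives the right inequality of \eqref{eq:goal}.

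For the left inequality, suppose first that our claim is old. Then $y=y_g$, and we use \eqref{eq:old} and $A\le\nu$. If it is new, then $A\le\nu-1$, and it suffices to show $F_{s-1}((s-1)y)\le g+\frac12$. If an old claim follows ours, this holds by $y\le y_{g+1}$ and \eqref{eq:old}. Otherwise $g=(s-1)\ell^+$, which is the maximum of $F_{s-1}$. This proves \eqref{eq:goal}.

Write $\tau=\tau_s(h)$, and note that $\frac{s-1}s\le\gamma_s\le\frac s{s+1}$. Both $\gamma_sy$ and $\tau/s$ are at least $(s-1)y/s$. Both $\gamma_sy$ and $\tau/(s+1)$ are at most $sy/(s+1)$. The median $y^+$ therefore satisfies both bounds. Thus $y^+<y$ and $[sy^+,(s+1)y^+]\subseteq[(s-1)y,sy]$. Finally, \eqref{eq:window} holds because the window of $(i,r)$ in round $r$ is $[(r-1)/x_i,r/x_i]$.
\end{proof}

A transfer of votes to party $i$ can rearrange the older claims of other parties in complicated ways. The next lemma lets us ignore this, because the position at which a claim enters depends only on how many keys precede it. Let $N_s(y;x)$ be the number of keys that are at most $y$ after the adjustment in round $s$.

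\begin{lemma}\label{lem:count}
If $y,y'>0$ and $y'x'_j\le yx_j$ for all $j$, then $N_s(y';x')\le N_s(y;x)$.
\end{lemma}
\begin{proof}
We use induction on $s$, starting from $N_0=0$. An adjusted key is at most $y$ exactly when at least two arguments of its median are. For each argument, the positions at which it is at most $y$ form an initial segment of the list. So $N_s(y;x)$ is the median of the lengths of these three segments, which are
\[
\big\lfloor F_s((s+1)y)+\tfrac12\big\rfloor,\qquad
N_{s-1}(y/\gamma_s;x)+\#\{j:yx_j\ge\gamma_s\},\qquad
\big\lfloor F_s(sy)+\tfrac12\big\rfloor .
\]
By the definition of $F_s$ and the induction hypothesis, none of the three increases when $(y,x)$ is replaced by $(y',x')$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $x,x'$ be share vectors with $x'_i\ge x_i>0$ and $x'_j\le x_j$ for all $j\ne i$. In every round $s\ge r$, both the position and the key of $(i,r)$ under $x'$ are at most those under $x$.
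\end{lemma}
\begin{proof}
We use induction on $s$, and mark quantities under $x'$ with a prime. In round $r$, the key is $1/x_i\ge1/x'_i$, and the position is
\[
N_{r-1}(1/x_i;x)+\#\{j:\ x_j>x_i,\text{ or }x_j=x_i\text{ and }j\le i\}.
\]
Since $x'_j/x'_i\le x_j/x_i$ for all $j$, the second term does not increase under $x'$. By Lemma~\ref{lem:count}, neither does the first.

Now suppose that $h'\le h$ and $y'\le y$ in round $s$. Put $\tau=\tau_s(h)$ and $\tau'=\tau'_s(h')$. We show that $\tau'\le\tau$.

\paragraph{Case I: $\tau x'_i\ge r$.} By \eqref{eq:window}, $\tau'\le r/x'_i\le\tau$.

\paragraph{Case II: $\tau x'_i<r$.} Since $r\le s$, party $i$'s term in $F_s(\tau)$ is below the cap $s$ under both vectors. It therefore rises by exactly $\tau(x'_i-x_i)$. The other terms fall by at most $\tau\sum_{j\ne i}(x_j-x'_j)$, which is the same amount. Hence $F'_s(\tau)\ge F_s(\tau)=h-\frac12\ge h'-\frac12$, and $\tau'\le\tau$.

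\medskip
The median is monotone in each argument, so $(y')^+\le y^+$. These are the keys in round $s+1$. In that round, the position grows by $\#\{j:y^+x_j>1\}$ under $x$ and by $\#\{j:(y')^+x'_j>1\}$ under $x'$. Party $i$ is in neither set, because keys only decrease. Any other party in the second set is also in the first. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nw}]
Since keys decrease, $(i,s)$ is inserted behind $(i,1),\dots,(i,s-1)$, at a position of at least $s$. Rounds after the $k$-th therefore leave the first $k$ claims in place. So the lists converge to one infinite list, and the outcome for each $k$ is its prefix of length $k$. This gives committee monotonicity.

By \eqref{eq:window} and $F_s(\lambda)\le\lambda$, the position of $(i,r)$ never exceeds $r/x_i+\frac12$. Positions never decrease, so it has a final value $h(i,r)$. For large $s$, $F_s$ is the identity on $[0,r/x_i]$, and \eqref{eq:window} becomes
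\[
\frac{r-1}{x_i}\le h(i,r)-\frac12\le\frac r{x_i}.
\]
If $r\le kx_i$, the right inequality gives $h(i,r)\le k$. If $h(i,r)\le k$, the left inequality gives $r-1<kx_i$. Hence $\lfloor kx_i\rfloor\le t_i\le\lceil kx_i\rceil$. A party with no share has no claims and receives no seats.

Monotonicity is trivial when $x_i=0$. Otherwise Lemma~\ref{lem:mono} shows that reinforcing $i$ moves none of its claims to a later position. If $x_i>x_j$, then $(i,r)$ precedes $(j,r)$ for every $r$, so $t_i\ge t_j$.

Finally, a claim beyond position $k$ never returns and does not affect the earlier positions, so it may be discarded. Each round then consists of one merge and one scan of the piecewise linear function $F_s$, and takes $O(k+\ell)$ operations.
\end{proof}

\section{Analytical Comparisons with Other Mechanisms}\label{sec:compare}

The error bound for \tdp grows with $k$. We now compare it with two strategyproof rules, built from \nw, whose error does not.

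\subsection{Apportioning Each Row Separately}

\begin{theorem}\label{th:rows}
There is a deterministic, strategyproof, monotone and committee monotone cluster rule with error less than $2(\ell-1)$ for all $k$.
\end{theorem}
\begin{proof}
Apply \nw to the fixed weights $\beta$, obtaining $k_1,\dots,k_\ell$. For each $i$, apply it again to distribute $k_i$ seats according to the shares $w_{ij}/\beta_i$, and add up the results. Row $j$ gives no seat to $j$, so the rule is strategyproof. Both monotonicity properties follow from Theorem~\ref{th:nw}. Each row $i\ne j$ gives $j$ a number of seats that differs by less than $1$ from $k_iw_{ij}/\beta_i$, which in turn differs by less than $1$ from $kw_{ij}$.
\end{proof}

\subsection{Apportioning by Juries}

The errors of different rows can add up. To prevent this, we let a few large sets of clusters, called \emph{juries}, round the scores that they give to outsiders jointly. Scores given within a jury are made integral and are placed by the two-sided layout.

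\begin{theorem}\label{th:jury}
Let $\ell\ge3$, and let the cluster sizes differ by at most one. There is a deterministic, strategyproof and committee monotone cluster rule with error $O(\log^2\ell)$ for all $w$ and all $k$.
\end{theorem}

We first prove the following lemma.

\begin{lemma}\label{lem:cells}
For every $M\ge1$, there is an infinite sequence in $\{0,\dots,M-1\}$ such that, for all $k$, any $a$ consecutive values occur $ka/M\pm\Delta$ times in total among the first $k$ terms, where $\Delta=2\log_2(M+1)$.
\end{lemma}
\begin{proof}
Replace $z_1,\dots,z_M$ by their ranks and repeat the result periodically. Full periods contribute no error, so let $k\le M$. The $a$ values are the ranks of the points in some half-open interval $I$. By Lemma~\ref{lem:vdc}, the count is within $\Delta/2$ of $k|I|$, and $a$ is within $\Delta/2$ of $M|I|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jury}]
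We first treat matrices in which a fixed set of \emph{active} rows have equal sums and the other rows are zero.

\paragraph{Juries.} Let $q=\lceil21\ln\ell\rceil$. Fix sets of clusters $J_1,\dots,J_q$ such that, for all distinct $i,j,j'$, some $J_c$ contains $i$ but neither $j$ nor $j'$. Such sets exist: if each cluster joins each set independently with probability $1/3$, the probability of failure is at most $\ell^3(1-4/27)^q<1$. Let $J_0$ consist of all clusters. Rescale $w$ so that each active row sums to $q\ell^2$. Its total is then a fixed integer $M\le q\ell^3$.

\paragraph{Splitting the matrix.} For each active row $i$, let $d(i)$ be the first column with a largest entry, so that $w_{i,d(i)}\ge q\ell$. For each $j\notin\{i,d(i)\}$, take the first $c\ge1$ with $i\in J_c$ and $j,d(i)\notin J_c$, and let $w^c_{ij}$ be the fractional part of $w_{ij}$. Then, for each $c\ge1$ with $i\in J_c$, choose $w^c_{i,d(i)}\in[0,\ell]$ so that row $i$ of $w^c$ sums to $\ell$. All other entries of $w^1,\dots,w^q$ are zero. Put $w^0=w-\sum_{c\ge1}w^c$, which is nonnegative because $w_{i,d(i)}\ge q\ell$. For every $c\ge0$:
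\begin{enumerate}
\item[(a)] Row $i$ of $w^c$ depends only on row $i$ of $w$, has a fixed integer sum, and is zero if $i\notin J_c$.
\item[(b)] The entry $w^c_{ij}$ is an integer whenever $j\in J_c$.
\end{enumerate}
Property (a) is immediate. For (b) with $c\ge1$, a nonzero entry with $j\in J_c$ must have $j=d(i)$. In that case row $i$ sent no fractional part to $c$, so the entry equals $\ell$. For $c=0$, the entries outside column $d(i)$ are integers and so is the row sum.

\paragraph{Allocating seats.} Cut $[0,M)$ into consecutive pools $P_0,\dots,P_q$, where the length of $P_c$ is the total of $w^c$. By (a), the pools are fixed and have integer endpoints. For $j\in J_c$, put $f^c_j=\sum_{i<j}w^c_{ij}$ and $b^c_j=\sum_{i>j}w^c_{ij}$. Cut $P_c$ into half-open intervals in this order:
\begin{itemize}
\item the intervals of lengths $f^c_j$, for $j\in J_c$ in increasing order;
\item a \emph{middle} interval of length $\sum_i\sum_{j\notin J_c}w^c_{ij}$;
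\item the intervals of lengths $b^c_j$, for $j\in J_c$ in increasing order.
\end{itemize}
All endpoints are integers by (b).

Place seat $h$ at the $h$-th term of the sequence in Lemma~\ref{lem:cells}. A seat in the interval for $f^c_j$ or $b^c_j$ goes to $j$. The seats in the middle of $P_c$ are handed out in sequence by \nw, with shares proportional to $\sum_iw^c_{ij}$ for $j\notin J_c$. The recipient of each seat is independent of $k$, so the rule is committee monotone.

\paragraph{Strategyproofness and error.} Fix $j$ and $c$. If $j\notin J_c$, nothing in $P_c$ depends on row $j$, by (a). If $j\in J_c$, then $j$ receives nothing from the middle. Its two intervals are located from the two ends of $P_c$ as in \eqref{eq:intervals}, so they do not depend on row $j$. Hence the rule is strategyproof.

The number of seats that $j$ receives from $P_c$ differs from $(k/M)\sum_iw^c_{ij}$ by at most $2\Delta$ if $j\in J_c$. If $j\notin J_c$, it differs by at most $\Delta+1\le2\Delta$, by Lemma~\ref{lem:cells} for the middle interval and the quota rule. Summing over the pools, the error is at most
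\[
E=4(q+1)\log_2(q\ell^3+1)=O(\log^2\ell).
\]

\paragraph{Unequal clusters.} Suppose that the sizes are $n_0$ and $n_0+1$, with both occurring, and put $\alpha=\ell n_0/n$. Splitting each row proportionally gives $w=\alpha\bar w+(1-\alpha)\hat w$, where both matrices have total $1$. All rows of $\bar w$ have equal sums, and $\hat w$ has equal sums on the rows of the larger clusters and is zero elsewhere. Allocate $\lfloor\alpha k\rfloor$ seats using $\bar w$ and the rest using $\hat w$. Both numbers are nondecreasing in $k$ and independent of the reports. The combined rule is therefore strategyproof and committee monotone, with error at most $2E+1$.
\end{proof}

Table~\ref{tab} summarizes the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccl}
\toprule
Rule & Strategyproof & Monotone & Committee monotone & Error\\
\midrule
\edp & in probability & in probability & in probability & $<1$\\
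Theorem~\ref{th:main} & yes & yes & yes & $<2\log_2(k+1)$\\
Theorem~\ref{th:rows} & yes & yes & yes & $<2(\ell-1)$\\
Theorem~\ref{th:jury} & yes & not claimed & yes & $O(\log^2\ell)$\\
\nw & no & yes & yes & $<1$\\
\bottomrule
\end{tabular}
\caption{All rules allocate exactly $k$ seats, and all but the first are deterministic. Theorem~\ref{th:jury} assumes that cluster sizes differ by at most one.}\label{tab}
\end{table}

\section{Conclusion}

Strategyproofness, monotonicity and committee monotonicity can be guaranteed of the selected agents themselves, with exactly $k$ winners and no lottery, at the price of a logarithmic departure from the quotas. Our mechanisms use a fixed order of the clusters and are not anonymous, which no exact deterministic rounding of this kind can be \cite{Aziz}. In the classical apportionment problem, both monotonicity properties can be had without leaving the quota at all.

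Two questions remain open. The first is whether a strategyproof and committee monotone cluster rule can have error bounded by an absolute constant. Theorem~\ref{th:lower} excludes this only for seatwise monotone rules. The second is whether some lottery over monotone, committee monotone quota rules gives every party exactly its quota in expectation. Such a lottery could be used inside \edp and would make both of its monotonicity properties hold for every draw.

\end{document}
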